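\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclarePairedDelimiter{\prn}{(}{)}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rtl}{\tilde{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Online Inverse Linear Optimization: A Short Proof of Logarithmic Regret, and Finite Regret by Squaring the Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online inverse linear optimization asks a learner to predict an agent's hidden linear objective from the agent's optimal actions.
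Sakaue, Tsuchiya, Bao, and Oki (2025) proved that the online Newton step (ONS) has regret $O(n\ln T)$ over $T$ rounds in dimension $n$, at a cost per round that does not grow with $T$.
Their proof passes through exp-concave optimization.
The shorter analyses found since then treat other algorithms and give up part of the statement.
We prove the full statement, for the original algorithm, from two elementary facts: projections do not increase distances, and the trace of an inverse matrix drops under a rank-one update.
The logarithm comes from integrating the second fact over the regularization parameter.
If the preconditioner of ONS is squared, nothing needs to be integrated, and the same two facts give $O(n)$ regret without determinants, eigenvalues, or logarithms.
Adding the two preconditioners keeps every guarantee of the original theorem and removes its dependence on $T$.
\end{abstract}

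\section{Introduction}\label{sec:introduction}
Decisions are often easier to observe than the objective behind them, and \emph{inverse optimization} seeks to recover the latter from the former \cite{ahuja}.
We study its online linear version.
In round $t=1,\dots,T$, an \emph{agent} chooses an action $x_t$ that maximizes $\inpr{c^*,\cdot}$ over a set $X_t\subseteq\R^n$.
Before seeing $(X_t,x_t)$, a \emph{learner} predicts $c^*$ by a vector $\hat c_t$ from a given convex set $\Theta$.
The \emph{regret} is the total objective value lost by optimizing $\hat c_t$ in place of $c^*$.

B\"armann et al.~\cite{barmann} obtained $O(\sqrt T)$ regret with first-order methods.
Besbes et al.~\cite{besbes} and Gollapudi et al.~\cite{gollapudi} obtained $O(n^4\ln T)$ and $O(n\ln T)$, respectively, with methods whose rounds become more expensive over time.
The main theorem of Sakaue et al.~\cite[Theorem~3.1]{stbo} removes this expense: the online Newton step (ONS) \cite{hazan} achieves
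\begin{equation}\label{eq:target}
  O\prn*{Bn\ln\frac{DKT}{Bn}}
\end{equation}
with one linear optimization, one projection, and $O(n^2)$ further operations per round.
Here $D$ and $K$ bound the diameters of $\Theta$ and $X_t$, and $B$ bounds the inner products between their difference vectors.

Beyond its rate and cost, this theorem has three features.
The predictions stay in $\Theta$.
The bound holds for a quantity $\Rtl_T$ that dominates the regret.
Its leading factor is $B$, which can be much smaller than $DK$.
The two simplest later analyses that we know \cite{corectron,cai} each lack some of these features (Table~\ref{tab:comparison}).
Can the whole theorem be proved with less machinery than any of the three arguments?

\begin{table}[t]
\caption{Guarantees and proof ingredients. Each method uses one linear optimization, at most one projection, and $O(n^2)$ further operations per round. Appendix~\ref{app:comparison} gives details.}
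\label{tab:comparison}
\medskip
\centering\small
\begin{tabular}{llccl}
\toprule
& Bound & For $\Rtl_T$ & $\hat c_t\in\Theta$ & Ingredients\\
\midrule
Sakaue et al.~\cite{stbo} & $O(Bn\ln\frac{DKT}{Bn})$ & yes & yes & exp-concavity, ONS theorem, $\ln\det$\\[2pt]
Sakaue~\cite{corectron} & $O(n\ln T)$ & no & no & dual potential, Cauchy--Schwarz, $\ln\det$\\[2pt]
Cai et al.~\cite{cai} & $O(DKn)$ & yes & no & $\tr H^{-1/2}$, Klein, Jensen, induction\\
\midrule
Theorem~\ref{thm:main} & $O(Bn\ln\frac{DKT}{Bn})$ & yes & yes & Lemma~\ref{lem:trace}, an integral\\[2pt]
Theorem~\ref{thm:square} & $9DKn$ & yes & yes & Lemma~\ref{lem:trace}, induction\\[2pt]
Theorem~\ref{thm:mixed} & $O(Bn\ln(2+\frac{DK}{B}))$ & yes & yes & Lemma~\ref{lem:trace}, an integral, induction\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
Our proofs rest on one inequality (Lemma~\ref{lem:trace}), which takes three lines to verify: for any $g_1,\dots,g_T\in\R^n$ and $\nu>0$,
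\[
  \sum_{t=1}^T g_t^\top A_t(\nu)^{-2}g_t\le\frac n\nu,
  \qquad\text{where}\qquad A_t(\nu)\coloneqq\nu I+\sum_{s=1}^t g_sg_s^\top .
\]
We first use it to prove the theorem of Sakaue et al., with their algorithm, parameters, and assumptions (Theorem~\ref{thm:main}).
The proof involves no loss functions, exp-concavity, or determinants, and it cites no regret bound.
The logarithm is the integral of $n/\nu$.

The left-hand side of the inequality is also exactly the error term of a gradient method preconditioned by the \emph{square} of $A_t(\nu)$.
That method therefore has regret at most $9DKn$ for every $T$, by an even more elementary argument (Theorem~\ref{thm:square}).
Adding the two preconditioners gives $O(Bn\ln(2+DK/B))$ (Theorem~\ref{thm:mixed}).
This implies~\eqref{eq:target}, has all three features, and does not depend on $T$.
To our knowledge, the squared preconditioner has not been used for this problem before.

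\subsection{Related work}
The closest works are \cite{stbo,corectron,cai}.
Telescoping a distance in a changing matrix norm is the classical analysis of Hazan et al.~\cite{hazan}.
The observation that the squared loss of a round is at most $B$ times the loss is due to Sakaue et al.~\cite{stbo}.
We keep both.
Sakaue~\cite{corectron} gave a projection-free method modeled on the second-order perceptron \cite{sop}.
Cai et al.~\cite{cai} gave the first efficient $O(n)$ bound.
The idea that a bounded trace potential can remove $\ln T$ is theirs, as is the induction by which Section~\ref{sec:finite} keeps the distance to $c^*$ bounded.
On Euclidean unit balls, the optimal regret is now known to be $\Theta(\sqrt n)$ \cite{tight} and can be attained efficiently \cite{gupta,zhou}, by considerably longer arguments.

We do not claim Lemma~\ref{lem:trace} itself as new.
Versions of the elliptical potential lemma for general matrix powers appear in \cite{carpentier}.
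The trace of an inverse is a familiar potential in spectral sparsification \cite{bss}, and it is one ingredient of \cite{gupta,zhou}.
Our point is that the present problem needs no other matrix inequality.

\section{Preliminaries}

\subsection{Problem setting}
We use the setting of \cite{stbo}.
The set $\Theta\subseteq\R^n$ is closed and convex and contains $c^*$.
In round $t$, the learner picks $\hat c_t\in\Theta$ and then observes a non-empty compact set $X_t$ together with $x_t\in\argmax_{x\in X_t}\inpr{c^*,x}$.
Let $\hat x_t\in\argmax_{x\in X_t}\inpr{\hat c_t,x}$, with ties broken arbitrarily, and write
\[
  g_t\coloneqq\hat x_t-x_t,\qquad e_t\coloneqq\hat c_t-c^*,\qquad
  r_t\coloneqq\inpr{e_t,g_t}=\inpr{c^*,x_t-\hat x_t}+\inpr{\hat c_t,\hat x_t-x_t}.
\]
Both terms of $r_t$ are non-negative, by the optimality of $x_t$ and $\hat x_t$.
Hence the regret $R_T$ satisfies
\[
  R_T\coloneqq\sum_{t=1}^T\inpr{c^*,x_t-\hat x_t}\ \le\ \Rtl_T\coloneqq\sum_{t=1}^T r_t .
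\]

\subsection{Boundedness assumptions}
The following assumption is in force throughout, and $\norm{\cdot}$ is the Euclidean norm.
\begin{assumption}\label{asm:bounds}
There are $D,K,B>0$ such that $\norm{c-c'}\le D$, $\norm{x-x'}\le K$, and $\inpr{c-c',x-x'}\le B$ for all $t$, all $c,c'\in\Theta$, and all $x,x'\in X_t$.
\end{assumption}
In particular, $\norm{e_1}\le D$, $\norm{g_t}\le K$, and $0\le r_t\le B$.
The logarithm in~\eqref{eq:target} is understood to be at least a positive constant, as it is in the explicit bound of \cite[Appendix~B.2]{stbo}.

\subsection{Preconditioned steps and ONS}\label{subsec:ons}
For positive definite $H$, let $\norm{v}_H^2=v^\top Hv$, and let $\Pi_H(y)$ be the point of $\Theta$ nearest to $y$ in this norm.
Every method below starts at an arbitrary $\hat c_1\in\Theta$ and sets
\begin{equation}\label{eq:update}
  \hat c_{t+1}=\Pi_{H_t}\prn*{\hat c_t-\kappa H_t^{-1}g_t}
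\end{equation}
for a step size $\kappa>0$ and a positive definite \emph{preconditioner} $H_t$.
Projection onto a closed convex set does not increase the distance to any point of that set, so
\begin{equation}\label{eq:step}
  \norm{e_{t+1}}_{H_t}^2\le\norm{e_t-\kappa H_t^{-1}g_t}_{H_t}^2
  =\norm{e_t}_{H_t}^2-2\kappa r_t+\kappa^2g_t^\top H_t^{-1}g_t .
\end{equation}

The method of Sakaue et al.\ is an instance of~\eqref{eq:update}.
It runs ONS on the losses $c\mapsto-\eta\inpr{\hat c_t-c,g_t}+\eta^2\inpr{\hat c_t-c,g_t}^2$ with $\eta=\frac1{5B}$.
ONS reads only the gradient at $\hat c_t$, which is $\eta g_t$, and moves to
\[
  \Pi_{M_t}\prn*{\hat c_t-\tfrac{\eta}{\gamma}M_t^{-1}g_t},
  \qquad\text{where}\qquad M_t=\frac{n}{D^2\gamma^2}I+\eta^2\sum_{s=1}^tg_sg_s^\top
  \quad\text{and}\quad\gamma=\frac{25}{49}
\]
(see \cite[Algorithm~1 and Appendix~B.2]{stbo}).
Dividing $M_t$ by $\eta^2$ shows that this is~\eqref{eq:update} with $\kappa=\frac1{\gamma\eta}=\frac{49}5B$ and $H_t=A_t(n\kappa^2/D^2)$.

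\subsection{A trace inequality}
Recall that $A_t(\nu)=\nu I+\sum_{s\le t}g_sg_s^\top$.
When $\nu$ varies below, the vectors $g_t$ remain those of the actual run.

\begin{lemma}\label{lem:trace}
For every $\nu>0$, it holds that $F(\nu)\coloneqq\sum_{t=1}^T\norm{A_t(\nu)^{-1}g_t}^2\le n/\nu$.
\end{lemma}
\begin{proof}
Let $P=A_{t-1}(\nu)^{-1}$ and $Q=A_t(\nu)^{-1}$, so that $P-Q=Q(Q^{-1}-P^{-1})P=Qg_tg_t^\top P$.
Applying this identity to $g_t$ gives $Pg_t=(1+g_t^\top Pg_t)Qg_t$.
Taking its trace then gives
\[
  \tr P-\tr Q=\inpr{Pg_t,Qg_t}\ge\norm{Qg_t}^2 .
\]
Summed over $t$, the left-hand side is at most $\tr A_0(\nu)^{-1}=n/\nu$.
\end{proof}

\section{A short proof of the $O(n\ln T)$ bound for ONS}\label{sec:main}
By Section~\ref{subsec:ons}, the case $\kappa=\frac{49}5B$ of the following theorem is \cite[Theorem~3.1]{stbo}.

\begin{theorem}\label{thm:main}
Let $\kappa\ge B$ and $\lambda=n\kappa^2/D^2$, and run~\eqref{eq:update} with $H_t=A_t(\lambda)$.
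Then
\[
  R_T\le\Rtl_T\le\kappa n\prn*{2+\ln\prn*{1+\frac{D^2K^2T}{\kappa^2n^2}}},
\]
which is $O\prn*{Bn\ln\frac{DKT}{Bn}}$ when $\kappa=O(B)$.
\end{theorem}
\begin{proof}
Since $0\le r_t\le\kappa$, we have $\norm{e_t}_{H_t}^2=\norm{e_t}_{H_{t-1}}^2+r_t^2\le\norm{e_t}_{H_{t-1}}^2+\kappa r_t$.
Thus~\eqref{eq:step} gives
\[
  \kappa r_t\le\norm{e_t}_{H_{t-1}}^2-\norm{e_{t+1}}_{H_t}^2+\kappa^2g_t^\top H_t^{-1}g_t .
\]
Summing over $t$ and using $\norm{e_1}_{H_0}^2\le\lambda D^2=n\kappa^2$, we obtain $\Rtl_T\le\kappa n+\kappa\sum_tg_t^\top H_t^{-1}g_t$.

The derivative of $A_t(\nu)^{-1}$ in $\nu$ is $-A_t(\nu)^{-2}$, so $H_t^{-1}=\int_\lambda^\infty A_t(\nu)^{-2}\,d\nu$.
We have $F(\nu)\le n/\nu$ by Lemma~\ref{lem:trace}, and $F(\nu)\le TK^2/\nu^2$ because $A_t(\nu)\succeq\nu I$.
Splitting the integral at $\mu=\lambda+TK^2/n$ yields
\begin{equation}\label{eq:integral}
  \sum_{t=1}^Tg_t^\top H_t^{-1}g_t=\int_\lambda^\infty F(\nu)\,d\nu
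  \le n\ln\frac\mu\lambda+\frac{TK^2}\mu
  \le n\ln\prn*{1+\frac{TK^2}{n\lambda}}+n .
\end{equation}
Substituting the value of $\lambda$ completes the proof.
\end{proof}

\paragraph{Time complexity.}
Write $\tau_{\text{solve}}$ for the time to find $\hat x_t$ and $\tau_{\text{G-proj}}$ for the time to evaluate $\Pi_H$.
The identities in the proof of Lemma~\ref{lem:trace} give the Sherman--Morrison formula $Q=P-Pg_tg_t^\top P/(1+g_t^\top Pg_t)$, which updates the inverse in $O(n^2)$ operations.
A round therefore costs $O(\tau_{\text{solve}}+\tau_{\text{G-proj}}+n^2)$, as in \cite{stbo}.

\section{Finite regret by squaring the preconditioner}\label{sec:finite}
The integral in~\eqref{eq:integral} serves only to pass from the power $-2$ in Lemma~\ref{lem:trace} to the power $-1$ in ONS.
If the algorithm uses the power $-2$ itself, the integral disappears and takes the logarithm with it.
The growth of the preconditioner is then controlled by the triangle inequality.

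\begin{theorem}\label{thm:square}
Run~\eqref{eq:update} with $H_t=A_t(3nK^2)^2$ and $\kappa=9nDK^3$.
Then $R_T\le\Rtl_T\le9DKn$ for every $T$.
\end{theorem}
\begin{proof}
Dividing objective vectors by $D$ and actions by $K$, we may assume $D=K=1$.
Write $A_t=A_t(3n)$ and $d_t=\norm{A_{t-1}e_t}$, so that $d_1\le3n$.
Since $A_te_t=A_{t-1}e_t+r_tg_t$ and $r_t\ge0$, we have $\norm{A_te_t}\le d_t+r_t$.
Thus~\eqref{eq:step} gives
\[
  d_{t+1}^2\le d_t^2-(18n-2d_t-r_t)\,r_t+81n^2\norm{A_t^{-1}g_t}^2 .
\]
If $d_t\le6n$, then $r_t\le\norm{e_t}\le d_t/(3n)\le2$, and the factor in parentheses is at least $4n$.
So if $d_1,\dots,d_t\le6n$, summing over the first $t$ rounds and applying Lemma~\ref{lem:trace} yields
\[
  d_{t+1}^2+4n\sum_{s=1}^tr_s\le9n^2+81n^2F(3n)\le36n^2 .
\]
In particular, $d_{t+1}\le6n$.
By induction, the last display holds for every $t$, and hence $\Rtl_T\le9n$.
\end{proof}

This proof uses $D$ only through $\norm{e_1}\le D$.
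If predictions may leave $\Theta$, we can therefore replace $\Theta$ with $\R^n$ and omit the projection.

\subsection{Recovering the factor $B$}
The plain preconditioner exploits $r_t\le B$, while the squared one makes the error terms summable.
Their sum does both, because its inverse is the integral of Section~\ref{sec:main} cut off at a point that does not depend on $T$.

\begin{theorem}\label{thm:mixed}
Let $L=1+DK/B$, $\lambda=nK^2/L^2$, $m=200nLK^2$, and $A_t=A_t(\lambda)$.
Run~\eqref{eq:update} with $H_t=A_t+A_t^2/m$ and $\kappa=B$.
Then, for every $T$,
\[
  R_T\le\Rtl_T\le Bn\prn*{16+6\ln\prn*{1+\frac{DK}B}}.
\]
\end{theorem}
\begin{proof}
Dividing objective vectors by $B/K$ and actions by $K$, we may assume $B=K=1$, so that $D\le L$.
We have $H_t^{-1}=A_t^{-1}-(A_t+mI)^{-1}=\int_\lambda^{\lambda+m}A_t(\nu)^{-2}\,d\nu$.
Hence Lemma~\ref{lem:trace} gives
\[
  \sum_{t=1}^Tg_t^\top H_t^{-1}g_t\le\int_\lambda^{\lambda+m}\frac n\nu\,d\nu=n\ln(1+200L^3)\le n(6+3\ln L).
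\]
Let $\Phi_t=\norm{e_t}_{H_{t-1}}^2$.
Since $\lambda\le m$, we have $\Phi_1\le2\lambda D^2\le2n\le m/25$.
Whenever $\Phi_t\le m/25$, we have $\norm{A_{t-1}e_t}\le\sqrt{m\Phi_t}\le m/5$.
Together with $A_te_t=A_{t-1}e_t+r_tg_t$, $0\le r_t\le1$, and $m\ge200$, this gives
\[
  \norm{e_t}_{H_t}^2\le\Phi_t+r_t^2+\frac{2r_t\norm{A_{t-1}e_t}+r_t^2}m\le\Phi_t+\frac32r_t .
\]
So if $\Phi_1,\dots,\Phi_t\le m/25$, summing~\eqref{eq:step} over the first $t$ rounds yields
\[
  \Phi_{t+1}+\frac12\sum_{s=1}^tr_s\le n(8+3\ln L)\le8nL=\frac m{25}.
\]
By induction, this holds for every $t$, and its first inequality is the claim.
\end{proof}

This method also achieves~\eqref{eq:target} for every $T$.
If $T\ge n$, then $DK/B\le DKT/(Bn)$, and if $T<n$, then $\Rtl_T\le BT<Bn$.

\paragraph{Time complexity.}
The inverses of $A_t$ and $A_t+mI$ are maintained as in Section~\ref{sec:main}.
The square, which is needed for the projection, satisfies $A_t^2=A_{t-1}^2+(A_{t-1}g_t)g_t^\top+g_t(A_tg_t)^\top$.
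Both methods of this section thus cost $O(\tau_{\text{solve}}+\tau_{\text{G-proj}}+n^2)$ per round, and neither needs to know $T$.

\section{Conclusion and discussion}
The projection inequality~\eqref{eq:step} and a telescoping trace suffice to prove the efficient $O(n\ln T)$ bound of Sakaue et al.\ in full.
Using the trace inequality at a single value of $\nu$, or over a bounded interval, gives bounds that do not depend on $T$.
Appendix~\ref{app:robust} shows that the proof also extends to suboptimal feedback.

Our cost estimates count exact arithmetic operations.
Squaring the preconditioner squares its condition number, which may matter in finite precision.
Theorem~\ref{thm:square} is also a factor of order $\sqrt n$ above the optimal rate on Euclidean balls \cite{tight,gupta,zhou}, and we do not know a comparably short proof of that rate.

\appendix

\section{Detailed comparisons with previous proofs}\label{app:comparison}
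We compare complete arguments, including the lemmas they invoke.

Sakaue et al.~\cite{stbo} derive a quadratic lower bound for exp-concave functions.
They combine it with~\eqref{eq:step} and the log-determinant lemma to obtain the general regret bound of ONS.
They then compute the exp-concavity constant and two gradient bounds for their surrogate losses.
Finally, they convert the surrogate regret back into $\Rtl_T$ and absorb $\sum_tr_t^2$.
In Theorem~\ref{thm:main}, the term $r_t^2$ is just the growth of the squared norm, and it is absorbed in the round where it appears.
All the steps concerning surrogate losses then drop out.

Sakaue~\cite{corectron} follows the potential $\zeta_t^\top A_t(\lambda)^{-1}\zeta_t$, where $\zeta_t=\sum_{s\le t}g_s$.
Its increments are computed with the Sherman--Morrison formula, bounded using a sign condition, and summed by the log-determinant lemma.
Cauchy--Schwarz and self-bounding then give a quadratic inequality for $R_T$.
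Our estimate~\eqref{eq:integral} is a form of the log-determinant lemma, obtained without determinants, and the first display in the proof of Theorem~\ref{thm:main} replaces all the other steps.
The method of \cite{corectron} needs no projection and tolerates suboptimal feedback, but its predictions need not lie in $\Theta$ and its bound is for $R_T$ alone.

Cai et al.~\cite{cai} add $g_tg_t^\top$ to the preconditioner $H$ with a weight inversely proportional to $\norm{g_t}_{H^{-1}}$, and they charge the error terms to $\tr H^{-1/2}$.
This takes Klein's trace inequality for the matrix square root, followed by Jensen's inequality over the spectrum of $H$.
In Theorem~\ref{thm:square}, the matrix that receives the rank-one updates is the square root of the preconditioner.
Their potential then becomes the trace of an ordinary inverse, so the weights and both spectral inequalities are unnecessary.
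Their method keeps no domain, although a projection could be added.
Its bound scales with $DK$, so it does not imply~\eqref{eq:target} when $B$ is much smaller than $DK$.

\section{Robustness to suboptimal feedback}\label{app:robust}
Nothing in the main text depends on this appendix.
Let $x_t\in X_t$ now be arbitrary, and put $\delta_t=\max_{x\in X_t}\inpr{c^*,x-x_t}$ and $\Delta_T=\sum_t\delta_t$.
The inequality $R_T\le\Rtl_T$ still holds.
Sakaue et al.~\cite[Theorem~4.1]{stbo} handle this case with $\Theta(\ln T)$ copies of ONS.
A bound of the same order follows from Section~\ref{sec:main} with a single copy, which projects onto the cone over $\Theta$.
This lift is not ours: see \cite{cba} for its use in removing step sizes and \cite{universal} for its use in replacing a grid of learning rates.

\begin{proposition}
Let $d=n+1$ and $\Lambda=d+d\ln\prn*{1+\frac{2D^2K^2T}{B^2d^2}}$.
Without knowing $T$ or $\Delta_T$, a learner can choose predictions in $\Theta$ such that $\Rtl_T\le3B\Lambda+5\sqrt{B\Delta_T\Lambda}$.
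\end{proposition}
\begin{proof}
Fix $c_0\in\Theta$ and let $z(c)=((c-c_0)/D,\,1)\in\R^d$.
Since $\Theta$ is compact and convex, the cone $\mathcal W=\{\eta z(c):\eta\ge0,\ c\in\Theta\}$ is closed and convex.
Run the update of Theorem~\ref{thm:main} on $\mathcal W$ from $w_1=0$, now with $\kappa=1$ and $\lambda=dB^2$.
When the iterate is $w_t=\eta_tz(c)$, predict $\hat c_t=c$, taking $c=c_0$ if $w_t=0$.
In place of $g_t$, use $h_t=(Dg_t,\,-\inpr{\hat c_t-c_0,g_t})$, which satisfies $\norm{h_t}^2\le2D^2K^2$.

For $\eta\in(0,1/B]$, the point $u=\eta z(c^*)\in\mathcal W$ satisfies $\inpr{w_t-u,h_t}=\eta r_t$ and $\lambda\norm{u}^2\le2d\le2\Lambda$.
Inequalities~\eqref{eq:step} and~\eqref{eq:integral} hold in any dimension and use neither the sign of $r_t$ nor the boundedness of the domain.
Summing~\eqref{eq:step} with $u$ in place of $c^*$, and keeping the growth $\eta^2r_t^2$ of the squared norm, therefore gives
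\[
  2\eta\Rtl_T-\eta^2\sum_{t=1}^Tr_t^2\le\lambda\norm{u}^2+\Lambda\le3\Lambda .
\]
As in \cite{stbo}, the inequalities $|r_t|\le B$ and $r_t\ge\inpr{c^*,x_t-\hat x_t}\ge-\delta_t$ imply $r_t^2\le B(r_t+2\delta_t)$.
We may assume $\Rtl_T\ge0$, and then $\eta B\le1$ gives $\Rtl_T\le3\Lambda/\eta+2\eta B\Delta_T$.
The algorithm does not depend on $\eta$, so we may take $1/\eta=B+\sqrt{B\Delta_T/\Lambda}$, which proves the claim.
\end{proof}

\end{document}
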